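\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Zp}{\Z_{\geq 0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{When must a protocol be UGES? Converse theorems for the emulation of networked control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emulation theorems for networked control systems obtain a positive maximum allowable transmission interval (MATI) from a protocol that is uniformly globally exponentially stable (UGES) with a Lipschitz Lyapunov function. This note proves a converse for periodic, possibly discontinuous, protocols. If every globally Lipschitz, globally exponentially stable loop has a MATI that preserves uniform global \emph{asymptotic} stability, then the protocol is UGES with a globally Lipschitz Lyapunov function. This is shown for holding devices with an arbitrarily small leak, and for the exact zero-order hold when the protocol is semialgebraic or rotation invariant. If the network has to preserve exponential stability, the conclusion holds for all protocols. The proofs rest on a characterization of robust exponential stability in which no decay rate appears, and on test plants that reproduce nearly closed orbits of the protocol. Examples show that the asymptotic result can fail without periodicity, that the zero-order hold does need an extra hypothesis, and that linear loops do not suffice as tests.
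\end{abstract}

\section{Introduction}

In a networked control system (NCS), sensors and actuators share a channel, and a scheduling protocol decides which data are refreshed at each transmission. In the \emph{emulation approach} \cite{Walsh,NT,CTN}, the controller is designed as if there were no network. One then looks for a maximum allowable transmission interval (MATI) below which stability survives. The appeal of the method is that protocol and controller can be chosen independently: a good protocol serves every sufficiently regular loop, and only the MATI depends on the loop.

The accepted meaning of a good protocol is due to Ne\v{s}i\'c and Teel \cite{NT}. The discrete-time system induced by the protocol should be uniformly globally exponentially stable (UGES), with a Lyapunov function which in applications is globally Lipschitz. Round Robin (RR) and try-once-discard (TOD) qualify. Hypotheses of this kind underlie the MATI formula of \cite{CTN} and its extensions to delays \cite{Heemels} and to multiple time scales \cite{Wang}. Persistency of excitation \cite{Tabbara} is a related sufficient condition.

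Whether the hypothesis can be relaxed has been asked from the start. The paper \cite{NTiss} introduced protocols that are only uniformly globally asymptotically stable (UGAS), among them modified RR and TOD protocols that communicate less when the error is small. The stability obtained there is semiglobal and practical. Mousavi, Noroozi, de Ruiter and Geiselhart \cite{Mousavi} proposed explicit, error-dependent waiting times for UGAS protocols. For the two modified protocols these times vanish with the error, and a deadband is used, which again leaves a residual set. This leaves open whether some better non-exponential protocol could give exact asymptotic stability at a positive MATI for all the loops that RR and TOD serve. We are not aware of an earlier converse to the sufficient condition of \cite{NT}.

The first contribution of this note is such a converse (Theorem~\ref{thm:main}). Consider a periodic protocol, with no continuity assumed, and the class of globally Lipschitz, globally exponentially stable loops. Suppose that each loop has \emph{some} MATI at which the NCS is UGAS, with no requirement on the rate and no uniformity over the loops. Then the protocol is UGES with a globally Lipschitz Lyapunov function, so all these loops are in fact exponentially stabilized for small MATI. The result holds whenever the holding device leaks, however slightly. For the exact zero-order hold it covers all semialgebraic protocols and all rotation invariant ones. In these classes, therefore, the condition of \cite{NT} describes exactly the protocols that serve every loop.

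The second contribution marks the limits of this phenomenon. If exponential stability of the NCS is required, the converse needs no hypothesis on the protocol (Theorem~\ref{thm:exp}). For asymptotic stability, we exhibit two non-UGES protocols that do serve every loop: an aperiodic one, and a time-invariant one that relies on an exact zero-order hold. We also show that the modified RR protocol has no continuous Lyapunov function and can fail to give even practical stability.

Known converse theorems for discontinuous discrete-time systems relate robust asymptotic stability to smooth Lyapunov functions \cite{KT,Kellett}. They do not produce an exponential rate for the state, which is the main point here. We obtain the rate from the absence of cheap closed pseudo-orbits (Proposition~\ref{P:cycle}). Measuring a pseudo-orbit by the sum of its jumps is an idea of Easton \cite{Easton}, and its link with Lipschitz Lyapunov functions was developed for homeomorphisms by Fathi and Pageault \cite{FP}. It then remains to build one time-invariant plant that sustains such pseudo-orbits for every MATI.

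Sections~\ref{sec:pre} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:protocols} treats protocols in isolation, and Section~\ref{sec:main} states the converse theorems. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}. All proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

The symbols $\Zp$ and $\N$ stand for the nonnegative and the positive integers, and $|\cdot|$ for the Euclidean norm and the induced matrix norm. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and $\operatorname{sat}(s):=\min\{s,1\}$. The graph of a map is written $\operatorname{gph}$. For $m\in\R$ and a vector $\xi$, let $D_m(\xi)$ be $\xi$ minus its projection onto the closed ball of radius $|m|$ about the origin. This deadzone map is globally Lipschitz in $(m,\xi)$, vanishes when $|\xi|\le|m|$, and satisfies $|D_m(\xi)-\xi|\le|m|$.

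Three standard facts are used.
\begin{itemize}
\item A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem \cite[2.10.43]{Federer}).
\item A semialgebraic function on $(0,\infty)$ is monotone near $0$ and near $\infty$ \cite[Ch.~3]{Dries}.
\item A family of trajectories satisfies a $\mathcal{KL}$ estimate if and only if it is uniformly stable, uniformly bounded and uniformly globally attractive; see \cite{LSW}.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

We use the NCS model of \cite{NT,Mousavi},
\begin{equation}\label{eq:ncs}
\begin{aligned}
\dot x&=f(x,e),\qquad \dot e=g(x,e), && t\in(t_j,t_{j+1}],\\
e(t_j^+)&=h(\kappa+j,e(t_j)), && j\in\Zp .
\end{aligned}
\end{equation}
Here $x\in\R^{n_x}$ is the state of plant and controller, $e\in\R^{n_e}$ is the network-induced error, and $\kappa\in\Zp$ is the initial value of the transmission counter. We write $z:=(x,e)$. The function $x$ is continuous and $e$ is left-continuous. A \emph{$T$-schedule} is a sequence $0=t_0<t_1<\cdots$ with $t_j\to\infty$ and $t_{j+1}-t_j\le T$.

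A \emph{protocol} is an arbitrary map $h\colon\Zp\times\R^{n_e}\to\R^{n_e}$. It is \emph{periodic} if $h(j+p,\cdot)=h(j,\cdot)$ for some $p\in\N$ and all $j$. It induces the system
\begin{equation}\label{eq:induced}
e(i+1)=h(i,e(i)).
\end{equation}
As in \cite{Mousavi}, a \emph{UGAS Lyapunov function} for $h$ is a function $W$ such that
\begin{equation}\label{eq:ugas}
\underline\alpha(|e|)\le W(j,e)\le\overline\alpha(|e|),\qquad W(j+1,h(j,e))\le\sigma(W(j,e))
\end{equation}
for all $j,e$, where $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, $\sigma\in\mathcal K$ and $\sigma(s)<s$ for $s>0$. The classical requirement is stronger.

\begin{definition}\label{D:luges}
The protocol $h$ is \emph{Lipschitz UGES} if there are $M\ge1$, $\lambda\in(0,1)$ and $W\colon\Zp\times\R^{n_e}\to\R$ such that each $W(j,\cdot)$ is $M$-Lipschitz and, for all $j,e$,
\[
|e|\le W(j,e)\le M|e|,\qquad W(j+1,h(j,e))\le\lambda W(j,e).
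\]
\end{definition}

\begin{definition}\label{D:loop}
A \emph{loop} is a pair $(f,g)$ of globally Lipschitz maps vanishing at the origin, with $n_x$ arbitrary, such that $\dot x=f(x,0)$ is globally exponentially stable. For $\mu\ge0$, it is a \emph{$\mu$-loop} if, for some matrix $C$,
\[
g(x,e)=-\mu(Cx+e)-Cf(x,e).
\]
\end{definition}

In a $\mu$-loop the transmitted signal is $y=Cx$, and its received copy $\hat y=y+e$ obeys $\dot{\hat y}=-\mu\hat y$ between transmissions. Thus $\mu=0$ is the zero-order hold and $\mu>0$ is a hold with a leak. Every $\mu$-loop is the emulation of an actual design, namely the plant $\dot x=f(x,u-Cx)$, $y=Cx$, with the static controller $u=y$.

For a given protocol, we say that a loop has property (E), (A) or (C) if there is $T>0$ such that, for all $T$-schedules, all $\kappa$ and all $z(0)$, the solution of \eqref{eq:ncs} satisfies, respectively,
\begin{align}
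|z(t)|&\le c_1\exp(-c_2t)|z(0)|,\tag{E}\\
|z(t)|&\le\beta(|z(0)|,t),\tag{A}\\
z(t)&\to0\quad\text{as }t\to\infty.\tag{C}
\end{align}
The MATI $T$, the constants $c_1,c_2>0$ and the function $\beta\in\mathcal{KL}$ depend only on the loop and the protocol. Clearly (E) implies (A), and (A) implies (C). The problem is to find the protocols for which every loop has property (A).

\section{UGAS Protocols}\label{sec:protocols}

A \emph{chain} of length $N$ with counter $\kappa$ is any sequence $e_0,\dots,e_N$ in $\R^{n_e}$. Its \emph{defects} are
\[
w_i:=e_{i+1}-h(\kappa+i,e_i),\qquad 0\le i<N.
\]
Its \emph{height} is $\max_i|e_i|$ and its \emph{cost} is $\sum_i\sqrt{|w_i|}$. The square root appears because a Lipschitz plant can produce a displacement of order $\tau^2$ in a time $\tau$.

Let $h$ have period $p$. A \emph{cycle} is a chain whose length is a positive multiple of $p$ and for which $e_N=e_0$. An \emph{$\eps$-cycle} is a cycle of height $r>0$ and cost at most $\eps\sqrt r$. The following criterion involves no decay rate, no bound on overshoot and no regularity of $h$.

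\begin{proposition}\label{P:cycle}
A periodic protocol is Lipschitz UGES if and only if every solution of \eqref{eq:induced}, from every initial counter, tends to zero and, for some $\eps>0$, there is no $\eps$-cycle.
\end{proposition}

\subsection{Modified TOD}

Consider time-invariant protocols of the form
\begin{equation}\label{eq:reset}
h(e)=(I-\Psi(e))e,\qquad \Psi(e)\text{ diagonal with entries in }[0,1].
\end{equation}

\begin{proposition}\label{P:TOD}
A protocol \eqref{eq:reset} is Lipschitz UGES if and only if $|h(e)|\le\lambda|e|$ for some $\lambda<1$ and all $e$.
\end{proposition}

Split $e=(e^{(1)},\dots,e^{(\ell)})$ according to the $\ell$ nodes. The modified TOD protocol \cite{NTiss,Mousavi} selects the first node $k$ of largest error and multiplies $e^{(k)}$ by $1-\operatorname{sat}(|e^{(k)}|)$. It is semialgebraic, has the form \eqref{eq:reset}, and violates the inequality near the origin.

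\subsection{Modified RR}

The modified RR protocol, as defined in \cite{Mousavi}, resets node $k$ at counter $i$ if $e\ne0$ and
\[
i=\lfloor 1/\operatorname{sat}(|e|)\rfloor\,(k+l\ell)\quad\text{for some }l\in\N .
\]
Otherwise it leaves that node unchanged. This protocol is not periodic, but our construction still applies to it.

\begin{proposition}\label{P:RR}
Let $\ell\ge2$. The modified RR protocol has no UGAS Lyapunov function that is continuous in $e$. Moreover, there is a $0$-loop such that, for every $T>0$, some solution under a $T$-schedule has $|z(0)|\le24$ and $|x(t)|\ge5$ for all $t\ge0$.
\end{proposition}

In particular, no UGAS Lyapunov function of this protocol has the local Lipschitz property required in \cite[Assumption~6]{Mousavi}.

\section{Converse Theorems for the NCS}\label{sec:main}

For the exact zero-order hold we need one of two structural properties.

\begin{definition}\label{D:tame}
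A protocol $h$ is \emph{tame} if, for all $j$ and all $\xi\in\R^{2n_e}$, the function
\[
s\mapsto s^{-1}\operatorname{dist}\big(s\xi,\operatorname{gph}h(j,\cdot)\big)
\]
has limits in $[0,\infty]$ as $s\to0^+$ and as $s\to\infty$. It is \emph{rotation invariant} if there is a matrix $J=-J^\top$ with $J^2=-I$ such that $h(j,\exp(tJ)e)=\exp(tJ)h(j,e)$ for all $j,t,e$.
\end{definition}

Tameness says that the rescaled graphs settle down at the origin and at infinity; compare geometric derivability in \cite[Ch.~6]{RW}. It holds if each $h(j,\cdot)$ is positively homogeneous. By Section~\ref{sec:pre}, it also holds if each $h(j,\cdot)$ is semialgebraic, as is any rule built from finitely many arithmetic operations, roots and comparisons. Rotation invariance holds, with no regularity, if the nodes have even dimensions and each node error is multiplied by a scalar that depends only on $j$ and $|e^{(1)}|,\dots,|e^{(\ell)}|$.

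The \emph{test loops} have state $x=(m,\zeta,y)\in\R\times\R^3\times\R^{n_e}$, transmit $y$, and are given by
\begin{equation}\label{eq:test}
\begin{aligned}
\dot m&=-m+240|e|,\\
\dot\zeta&=(\Omega+\alpha I)\zeta-2D_m(\zeta),\\
\dot y&=-\mu(y+e)-Se-\nu D_m(y)-P(\zeta),\\
\dot e&=Se+\nu D_m(y)+P(\zeta).
\end{aligned}
\end{equation}
Here $\Omega$ is the map $(a,b,c)\mapsto(-b,a,0)$, and $P$ is globally Lipschitz with $P(0)=0$. We put $\nu:=1$ if $\mu=0$ and $\nu:=0$ otherwise. The pair $(\alpha,S)$ is one of $(0,0)$, $(0,J)$, $(1,I)$ and $(-1,0)$.

These are $\mu$-loops. Indeed, for $e=0$ the variable $m$ decays exponentially, while $\dot\zeta=(\Omega+(\alpha-2)I)\zeta+O(|m|)$ and $\dot y=-(\mu+\nu)y+O(|m|+|\zeta|)$. When the error persists, $m$ stays large and switches the deadzone terms off. The variable $\zeta$ then runs as a clock, from which $P$ generates a prescribed forcing of the error.

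The next theorem is the main result.

\begin{theorem}\label{thm:main}
Let $h$ be a periodic protocol and fix $\mu\ge0$. If $\mu=0$, assume that $h$ is tame or rotation invariant. Then the following are equivalent.
\begin{enumerate}[(i)]
\item The protocol is Lipschitz UGES.
\item Every loop has property \textup{(E)}.
\item Every $\mu$-loop has property \textup{(A)}.
\end{enumerate}
If $\mu>0$, or if $h$ is rotation invariant, they are also equivalent to:
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item Every $\mu$-loop has property \textup{(C)}.
\end{enumerate}
For any prescribed $\eta>0$, it suffices in \textup{(iii)} and \textup{(iv)} to consider the test loops \eqref{eq:test} in which $P$ is $\eta$-Lipschitz.
\end{theorem}

When a rate is demanded of the NCS, the hypotheses on $h$ can be dropped.

\begin{theorem}\label{thm:exp}
Let $h$ be any protocol and fix $\mu\ge0$. If $h$ is Lipschitz UGES, then every loop has property \textup{(E)}. If every $\mu$-loop has property \textup{(E)}, then $h$ is Lipschitz UGES.
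\end{theorem}

The sufficiency of Lipschitz UGES is essentially the result of \cite{NT,CTN}, and a short proof is included only for completeness. The new content of both theorems is necessity.

\begin{remark}
For $\mu>0$ the proof uses only $(\alpha,S)=(0,0)$. Hence a single loop of order $n_e+4$, independent of the protocol, is a complete benchmark. If a periodic protocol gives property \textup{(C)} to all sufficiently small Lipschitz perturbations of that loop, then it gives property \textup{(E)} to every loop.
\end{remark}

\begin{remark}
By Proposition~\ref{P:TOD}, a semialgebraic protocol of the form \eqref{eq:reset} gives property \textup{(A)} to all $0$-loops if and only if $|h(e)|\le\lambda|e|$ with $\lambda<1$. The loss of exact stability at a fixed MATI is thus shared by all such variants of TOD whose contraction degenerates. Theorem~\ref{thm:main} concerns protocols that serve all loops, and a particular loop may still tolerate a weaker protocol.
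\end{remark}

\section{Illustrative Examples}\label{sec:examples}

Each example shows that one feature of Theorem~\ref{thm:main} cannot be removed.

\subsection{An aperiodic protocol}

Shrinking thresholds are familiar from event-triggered control \cite{Seyboth}. Let $h(j,e):=e$ if $|e|\le1/(j+1)$, and $h(j,e):=0$ otherwise. This protocol is tame, and it is rotation invariant when $n_e$ is even. After $i\ge1$ steps the error is at most $\min\{|e(0)|,1/i\}$, so \eqref{eq:induced} is UGAS. It is not UGES, because an error of norm $1/i$ present at counter $0$ survives $i$ steps.

\begin{proposition}\label{P:ex1}
With this protocol every loop has property \textup{(A)}.
\end{proposition}

\subsection{A protocol that needs an exact zero-order hold}

Let $n_e=1$ and $s_k:=4^{-k}$ for $k\in\N$. On $[s_k,2s_k]$, let $h$ be the tent function that vanishes at both ends and has the peak value $(1-2^{-k})\frac32s_k$ at $\frac32s_k$. Let $h$ vanish elsewhere on $[0,\infty)$, and extend it as an odd function.

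This time-invariant protocol is $3$-Lipschitz and satisfies $0\le h(e)<e$ for $e>0$. So $|e|$ is a UGAS Lyapunov function, with $\sigma(s)=\frac12(s+\max_{[0,s]}h)$. It is not UGES, since the iterates of $e=\frac32s_k$ satisfy $|h^i(e)-e|\le3^i2^{-k}e$.

\begin{proposition}\label{P:ex2}
With this protocol every $0$-loop has property \textup{(A)}.
\end{proposition}

Any leak destroys this: by Theorem~\ref{thm:main}, for each $\mu>0$ some $\mu$-loop lacks property (C).

\subsection{A protocol that passes all linear tests}

Let $e=(e^{(1)},e^{(2)})\in\R^2$. Put $h(j,e):=0$ if $j$ is even and $e^{(2)}\ge0$, or if $j$ is odd and $e^{(2)}<0$. Put $h(j,e):=e$ otherwise. This protocol is periodic and semialgebraic, and \eqref{eq:induced} reaches zero in two steps without overshoot. However, $(1,-\delta),(1,0),(1,-\delta)$ is a cycle with counter $0$ and cost $2\sqrt\delta$ for every $\delta>0$. By Proposition~\ref{P:cycle} and Theorem~\ref{thm:main}, some $0$-loop lacks property (A).

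\begin{proposition}\label{P:ex3}
With this protocol every linear loop has property \textup{(E)}.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

A periodic protocol preserves asymptotic stability of all globally Lipschitz, exponentially stable loops at a positive MATI exactly when it is Lipschitz UGES. This was shown for leaky holds, and for the zero-order hold under tameness or rotation invariance. Outside these classes there are exceptions, and we have not characterized all of them. The test loops are Lipschitz but not differentiable. Whether continuously differentiable loops can replace them is left open.

\appendix

We begin with a finite-step criterion. It combines two familiar devices: contraction over a fixed number of steps, as in \cite{Noroozi}, and a Lyapunov function defined as a supremum, as surveyed in \cite{Kellett}.

\begin{lemma}\label{L:step}
Let $h$ be any protocol with $|h(j,e)|\le\Lambda|e|$ for some $\Lambda\ge1$ and all $j,e$. Suppose there are $N\in\N$ and $\delta>0$ such that every chain of length $N$ with $\max_i|w_i|\le\delta|e_0|$ has $|e_N|\le|e_0|/2$. Then $h$ is Lipschitz UGES.
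\end{lemma}

\pf{Lemma~\ref{L:step}}
Every chain satisfies $|e_l|\le\Lambda^N(|e_0|+\sum_{i<l}|w_i|)$ for $l\le N$. Distinguishing whether or not some defect exceeds $\delta|e_0|$, we obtain
\[
|e_N|\le\tfrac12|e_0|+\Lambda^N(1+\delta^{-1})\sum_{i<N}|w_i|
\]
for all chains of length $N$. Iterate over blocks of length $N$ and put $\lambda:=2^{-1/N}$. This gives $M\ge1$ such that every chain, of any length $l\geq0$, satisfies
\begin{equation}\label{eq:iss}
\lambda^{-l}|e_l|\le M|e_0|+M\sum_{i<l}\lambda^{-i-1}|w_i|.
\end{equation}
Define
\[
W(j,e):=\sup\Big\{\lambda^{-l}|e_l|-M|e_0-e|-M\sum_{i<l}\lambda^{-i-1}|w_i|\Big\},
\]
where the supremum is over all chains with counter $j$. The one-point chain $e$ gives $W(j,e)\ge|e|$, and \eqref{eq:iss} gives $W(j,e)\le M|e|$. As a supremum of $M$-Lipschitz functions, $W(j,\cdot)$ is $M$-Lipschitz.

Take a chain competing in $W(j+1,h(j,e))$ and put $e$ in front of it. The new chain has counter $j$ and first defect $e_0-h(j,e)$. Its value in $W(j,e)$ is $\lambda^{-1}$ times the old value. Hence $W(j+1,h(j,e))\le\lambda W(j,e)$.
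\done

\medskip
To \emph{close} a chain whose length is a positive multiple of $p$ means to replace its last point $e_N$ by $e_0$. Since the square root is subadditive, this raises the cost by at most $\sqrt{|e_N-e_0|}$.

\pf{Proposition~\ref{P:cycle}}
Let $h$ be Lipschitz UGES. Then the solutions of \eqref{eq:induced} tend to zero. Repeat an $\eps$-cycle of height $r$ indefinitely. The values $W_i$ of $W$ along it satisfy $W_{i+1}\le\lambda W_i+M\eps^2r$. Thus $r\le\limsup_i W_i\le M\eps^2r/(1-\lambda)$, which is impossible for small $\eps$.

Conversely, assume that all solutions converge to zero and that there is no $\eps$-cycle, where we may take $\eps<1$. We first claim that every chain satisfies
\begin{equation}\label{eq:over}
\eps\sqrt{\max\nolimits_i|e_i|}\le\sqrt{|e_0|}+\sum\nolimits_i\sqrt{|w_i|}.
\end{equation}
Prolong the chain with zero defects until its length is a positive multiple of $p$ and its new last point is as small as we please. Then close it. The resulting cycle contains the original chain, and its cost exceeds the right-hand side of \eqref{eq:over} by at most an arbitrarily small amount. It is not an $\eps$-cycle, so \eqref{eq:over} follows. In particular, $|h(j,e)|\le\eps^{-2}|e|$.

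Put $b:=\eps^2/6$. Choose $Q$ such that, among any $Q+1$ points in the ball of radius $4/\eps^2$, two are within distance $b^2$. Set $N:=Qp$ and $\delta:=(b/N)^2$. Consider a chain of length $N$ with $s:=|e_0|$ and $|w_i|\le\delta s$. If $s=0$, the chain is zero, so let $s>0$.

The cost is at most $b\sqrt s$. By \eqref{eq:over}, the height is at most $4s/\eps^2$. Hence $|e_i-e_{i'}|\le b^2s$ for two multiples $i<i'$ of $p$. Closing the piece from $i$ to $i'$ gives a cycle of cost at most $2b\sqrt s$. It is not an $\eps$-cycle, so $\eps\sqrt{|e_i|}\le2b\sqrt s$. Now apply \eqref{eq:over} to the piece from $i$ to $N$:
\[
\eps\sqrt{|e_N|}\le(2b/\eps+b)\sqrt s\le(3b/\eps)\sqrt s=\eps\sqrt s/2 .
\]
Thus $|e_N|\le s/4$, and Lemma~\ref{L:step} applies.
\done

\pf{Proposition~\ref{P:TOD}}
For sufficiency take $W=|e|$. For necessity, note that $\psi^2\le1-(1-\psi)^2$ on $[0,1]$, so $|e-h(e)|^2\le|e|^2-|h(e)|^2$. If no $\lambda<1$ exists, then for every $\eps>0$ some $e\ne0$ has $|e-h(e)|\le\eps^2|e|$. The chain $e,e$ is then an $\eps$-cycle, and Proposition~\ref{P:cycle} shows that $h$ is not Lipschitz UGES.
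\done

\medskip
The theorems require two further lemmas. The first bounds the length of the cycles.

\begin{lemma}\label{L:short}
Let $h$ have period $p$, and let $\eps\in(0,1)$. There is $N_*$ with the following property. Whenever an $(\eps^2/8)$-cycle of height $r$ exists, there is an $\eps$-cycle of length at most $N_*$ and height in $[\eps^2r/16,r]$.
\end{lemma}

\pf{Lemma~\ref{L:short}}
Put $b:=\eps^2/8$. Choose $Q$ such that, among any $Q$ points of the unit ball, two are within distance $b^2$. Let $N_*:=2Qp$. We may assume that the given cycle is longer than $N_*$. Index it periodically by $\Z$, with $|e_0|=r$. Every piece of length at most $N_*$ has cost at most $b\sqrt r$.

Suppose that $e_p,e_{2p},\dots,e_{Qp}$ all have norm at least $\eps^2r/16$. Two of them are within distance $b^2r$. Closing the piece between them gives a cycle with height in the required range and cost at most $2b\sqrt r=\eps\sqrt{\eps^2r/16}$. The same argument applies to $e_{-p},\dots,e_{-Qp}$.

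Otherwise each of the two lists contains a point of norm less than $\eps^2r/16$. Closing the piece between these two points gives a cycle of height $r$ and cost at most $(b+\eps/\sqrt8)\sqrt r\le\eps\sqrt r$.
\done

\medskip
The second lemma stores countably many signals in one Lipschitz map.

\begin{lemma}\label{L:play}
For each $\eta\in(0,1]$ there are numbers $\eta_k\in(0,1/k]$, $k\in\N$, with the following property. Let $\alpha\in\{-1,0,1\}$, $r_k>0$ and
\[
\zeta_k(t):=r_k\exp(\alpha t)\,(\cos t,\sin t,1/k).
\]
Let $v_k\colon I_k\to\R^{n_e}$ be locally Lipschitz functions on intervals $I_k$, with
\begin{equation}\label{eq:small}
\max\{|v_k(t)|,|\dot v_k(t)|\}\le\eta_kr_k\exp(\alpha t)\quad\text{almost everywhere}.
\end{equation}
If $\alpha=0$, assume also that $I_k=\R$ and that $v_k$ is $2\pi$-periodic. Then there is an $\eta$-Lipschitz map $P\colon\R^3\to\R^{n_e}$ with $P(0)=0$ and $P(\zeta_k(t))=v_k(t)$ for all $k$ and all $t\in I_k$.
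\end{lemma}

\pf{Lemma~\ref{L:play}}
The curve $\zeta_k$ lies on the cone $\Gamma_k:=\{(a,b,c):c=\sqrt{a^2+b^2}/k\}$. Let $d_k$ be the distance from $(1,0,1/k)$ to $\bigcup_{l\ne k}\Gamma_l$. It is positive because $1/k$ is isolated in $\{1/l:l\in\N\}$. Put $\eta_k:=\frac\eta2\min\{d_k,1/k\}$.

For $l\ne k$, rotation and scaling give $|\zeta_k(t)-\zeta_l(s)|\ge d_kr_k\exp(\alpha t)$, and similarly with the roles exchanged. Hence
\[
|v_k(t)-v_l(s)|\le|v_k(t)|+|v_l(s)|\le\eta|\zeta_k(t)-\zeta_l(s)|.
\]
On a single curve with $\alpha=\pm1$,
\[
|v_k(t)-v_k(s)|\le\eta_kr_k|\exp(\alpha t)-\exp(\alpha s)|\le\eta|\zeta_k(t)-\zeta_k(s)|.
\]
If $\alpha=0$, periodicity lets us assume $|t-s|\le\pi$, and then
\[
|v_k(t)-v_k(s)|\le\eta_kr_k|t-s|\le\tfrac\pi2\eta_k|\zeta_k(t)-\zeta_k(s)|\le\eta|\zeta_k(t)-\zeta_k(s)|.
\]
Finally, $|v_k(t)|\le\eta|\zeta_k(t)|$. So $P$ is well defined and $\eta$-Lipschitz on the union of the curves and the origin. Kirszbraun's theorem extends it to $\R^3$.
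\done

\medskip
From now on fix $\eta\in(0,1]$ and the numbers $\eta_k$. Note that $\dot\zeta_k=(\Omega+\alpha I)\zeta_k$ and $|\zeta_k(t)|\le2r_k\exp(\alpha t)$.

\medskip\noindent{\bf From chains to solutions.}
Suppose we are given points $e_j$, a counter $\kappa$, and times $t_j$ with $\tau_j:=t_{j+1}-t_j\in(0,1]$. Put $B(s):=3s^2-2s^3$ and, for $t\in(t_j,t_{j+1}]$,
\begin{equation}\label{eq:interp}
\begin{aligned}
\tilde w_j&:=\exp(-t_{j+1}S)e_{j+1}-\exp(-t_jS)h(\kappa+j,e_j),\\
\tilde e(t)&:=\exp(-t_jS)h(\kappa+j,e_j)+B\big((t-t_j)/\tau_j\big)\tilde w_j,\\
e(t)&:=\exp(tS)\tilde e(t),\qquad v(t):=\exp(tS)\dot{\tilde e}(t).
\end{aligned}
\end{equation}
At the first instant, let $e$ equal the first given point. Then $e(t_j)=e_j$, $e(t_j^+)=h(\kappa+j,e_j)$, and $\dot e=Se+v$ between transmissions. The function $v$ is continuous because $B'(0)=B'(1)=0$. Since $|B'|\le3/2$, $|B''|\le6$ and $|S|\le1$,
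\begin{equation}\label{eq:vbound}
\max\{|v(t)|,|\dot v(t)|\}\le8\,|\exp(tS)|\,|\tilde w_j|/\tau_j^2,\qquad t\in(t_j,t_{j+1}).
\end{equation}
Suppose that $P(\zeta_k(t))=v(t)$, and let $m$ and $y$ solve
\begin{equation}\label{eq:my}
\dot m=-m+240|e|,\qquad\dot y=-\mu(y+e)-Se-v .
\end{equation}
Then $(m,\zeta_k,y,e)$ is a solution of the NCS with the loop \eqref{eq:test} for as long as
\begin{equation}\label{eq:free}
|\zeta_k|\le m\quad\text{and}\quad\nu|y|\le m,
\end{equation}
because the deadzone terms then vanish.

\pf{Theorem~\ref{thm:exp}}
\emph{Sufficiency.} Let $\phi$ be the flow of $\dot x=f(x,0)$, with exponential decay rate $2c$. Put $V(x):=\sup_{t\ge0}\exp(ct)|\phi(t,x)|$. The supremum is attained in a compact interval independent of $x$, so $V$ is globally Lipschitz. Moreover $V(x)\ge|x|$, $V(0)=0$ and $V(\phi(t,x))\le\exp(-ct)V(x)$. Hence there are $K,L>0$ such that, almost everywhere along solutions of \eqref{eq:ncs},
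\begin{equation}\label{eq:V}
\dot V\le-cV+K|e|,\qquad|\dot e|\le L(|x|+|e|).
\end{equation}
Let $\theta:=2K/(c\lambda)$ and $T:=\ln(1/\lambda)/\big(ML(1+\theta)+c/2\big)$. For a $T$-schedule define, on $(t_j,t_{j+1}]$,
\begin{equation}\label{eq:U}
U:=\max\big\{V(x),\ \theta\lambda^{(t-t_j)/T}W(\kappa+j+1,e)\big\}.
\end{equation}
If the first term is the maximum, then $|e|\le V/(\theta\lambda)$ and $\dot V\le-cV/2$. If the second is, then $|x|\le\theta W$ and $\dot W\le ML(1+\theta)W$. In both cases $\dot U\le-cU/2$ almost everywhere. At transmissions $U$ does not increase, since the weight $\lambda^{(t-t_j)/T}$ is at least $\lambda$. Finally, $U$ is bounded above and below by positive multiples of $|z|$, and $|e(0^+)|\le M|e(0)|$. This proves (E).

\emph{Necessity.} Apply (E) to any one $\mu$-loop with $x(0)=0$, and let $t\to0^+$. This gives $|h(j,e)|\le\Lambda|e|$ for some $\Lambda$. Suppose that $h$ is not Lipschitz UGES. By Lemma~\ref{L:step}, for each $k$ there is a chain of length $k^2$ with
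\[
r_k:=|e_0|>0,\qquad|w_i|\le\frac{\eta_kr_k\exp(-k)}{8k^2},\qquad|e_{k^2}|>r_k/2 .
\]
Take $(\alpha,S)=(-1,0)$, $t_j=j/k$ and $I_k=[0,k]$, and let $v_k$ be the function $v$ of \eqref{eq:interp}. By \eqref{eq:vbound}, both $|v_k|$ and $|\dot v_k|$ are at most $\eta_kr_k\exp(-k)$. Lemma~\ref{L:play} therefore provides one map $P$ for all $k$.

Solve \eqref{eq:my} with $m(0)=2r_k$ and $y(0)=0$. Then $m(t)\ge2r_k\exp(-t)\ge|\zeta_k(t)|$. If $\mu=0$, also $|y|\le k\eta_kr_k\exp(-k)\le m$ on $I_k$. Thus \eqref{eq:free} holds on $I_k$. For each $k$, the same test loop has a solution under a $(1/k)$-schedule with $|z(0)|\le5r_k$ and $|z(k)|>r_k/2$. This contradicts (E).
\done

\pf{Theorem~\ref{thm:main}}
Theorem~\ref{thm:exp} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is trivial. Assume that (i) fails. We construct a test loop with $\eta$-Lipschitz $P$ that lacks (A), and that lacks (C) if $\mu>0$ or $h$ is rotation invariant.

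Suppose first that some solution of \eqref{eq:induced} does not tend to zero. Take $(\alpha,S)=(0,0)$, $P=0$ and $y(0)=0$. Then $\dot e=0$, because either $\nu=0$ or $y\equiv0$. So $e$ follows that solution and (C) fails.

By Proposition~\ref{P:cycle}, we may now assume that $\eps$-cycles exist for every $\eps>0$. Extend $h$ periodically to $j\in\Z$. Steps 1 and 2 are common to all cases, and Step 3 makes the remaining choices.

\emph{Step 1: the schedule.} For $k\in\N$ put
\[
\Theta:=\frac{\pi}{10k}\le\frac13,\qquad\eps_k:=\frac{\Theta\sqrt{\eta_k}}{16}.
\]
Suppose we are given $N$-periodic sequences $a_i,b_i$, $i\in\Z$, where $p$ divides $N$, such that
\begin{equation}\label{eq:ab}
|a_i|\le|a_0|=:r>0,\qquad\sum_{i=0}^{N-1}\sqrt{|a_{i+1}-b_i|}\le\eps_k\sqrt r .
\end{equation}
After a cyclic shift, every $\eps_k$-cycle provides such data, with its points as $a_i$ and with $b_i=h(\kappa+i,a_i)$. Define
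\[
\tau_i:=\frac\Theta4\left(\frac{\sqrt{|a_{i+1}-b_i|}}{\eps_k\sqrt r}+\frac1N\right),\qquad0\le i\le N-1 .
\]
These numbers sum to at most $\Theta/2$. Enlarge $\tau_{N-1}$ so that the sum equals $\Theta$, and extend periodically. Set $t_0:=0$ and $t_{j+1}-t_j:=\tau_j$ for $j\in\Z$. Then
\begin{equation}\label{eq:tau}
\tau_{N-1}\ge\Theta/2,\qquad|a_{j+1}-b_j|\le\eta_kr\tau_j^2/16 .
\end{equation}
For any $T>0$, all intervals are shorter than $T$ once $k$ is large.

\emph{Step 2: the solution.} In Step 3 we choose $(\alpha,S)\in\{(0,0),(0,J),(1,I)\}$, independently of $k$. In each case $|\exp(tS)\xi|=\exp(\alpha t)|\xi|$ for all $\xi$. We also choose an interval $I_k$, made of whole periods $[l\Theta,(l+1)\Theta]$, and points $e_j$ such that on $I_k$
\begin{equation}\label{eq:need}
|\exp(-t_jS)e_j-a_j|\le r/8,\qquad|\tilde w_j|\le\eta_kr\tau_j^2/8 .
\end{equation}
Let $r_k:=r$, and let $v_k$ be the function $v$ of \eqref{eq:interp}. By \eqref{eq:vbound}, it satisfies \eqref{eq:small}. When $\alpha=0$, Step 3 will give $I_k=\R$ and a $2\pi$-periodic $v_k$. Lemma~\ref{L:play} then yields one map $P$, and so one test loop, for all $k$.

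By \eqref{eq:need}, $\tilde e$ is within $r/4$ of $a_{j+1}$ on $(t_j,t_{j+1}]$. Hence $|\tilde e|\le2r$ throughout $I_k$. By \eqref{eq:tau}, $|\tilde e|\ge r/2$ on the second half of each period.

Let $t_*\in I_k$ be a multiple of $\Theta$. Solve \eqref{eq:my} with $m(t_*)=20r\exp(\alpha t_*)$ and $y(t_*)=0$. The positive function $\bar m:=m\exp(-\alpha t)/r$ satisfies $\dot{\bar m}\ge-2\bar m$, and $\dot{\bar m}\ge-2\bar m+120$ on the second half of each period. If $\bar m\ge20$ at the start of a period, then $\bar m\ge20\exp(-2\Theta)\ge10$ during it. At its end,
\[
\bar m\ge\exp(-2\Theta)(20+60\Theta)\ge20,
\]
because $\exp(2\Theta)\le1+3\Theta$ for $0\le\Theta\le1/3$. By induction,
\begin{equation}\label{eq:m}
|z(t_*)|\le24r\exp(\alpha t_*),\qquad m(t)\ge10r\exp(\alpha t)\quad(t\in I_k,\ t\ge t_*).
\end{equation}
So \eqref{eq:free} holds, and we have a solution of the NCS starting at $t_*$, for as long as
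\begin{equation}\label{eq:y}
\nu|y(t)|\le10r\exp(\alpha t).
\end{equation}
The loop is time invariant, so $t_*$ can be shifted to $0$.

\emph{Step 3: the cases.}

\emph{Case 1: $\mu>0$.} Use any $\eps_k$-cycle, with $(\alpha,S)=(0,0)$, $e_j=a_j$ and $I_k=\R$. Then $\tilde w_j=a_{j+1}-b_j$, so \eqref{eq:need} follows from \eqref{eq:tau}. The function $v_k$ has period $\Theta$, which divides $2\pi$. Condition \eqref{eq:y} is void because $\nu=0$. Thus $m(t)\ge10r_k$ for all $t\ge t_*$. Since this holds for every $k$, property (C) fails.

\emph{Case 2: $\mu=0$ and $h$ is rotation invariant.} Use any $\eps_k$-cycle, with $(\alpha,S)=(0,J)$, $e_j=\exp(t_jJ)a_j$ and $I_k=\R$. Invariance again gives $\tilde w_j=a_{j+1}-b_j$, so \eqref{eq:need} holds and $\tilde e$ has period $\Theta$. Now $\pi$ is a multiple of $\Theta$ and $\exp(\pi J)=-I$. Hence $e$ and $v_k$ change sign under $t\mapsto t+\pi$, and so does $\dot y=-Je-v_k$. It follows that $v_k$ and $y$ are $2\pi$-periodic. As $|\dot y|\le3r$, we get $|y|\le3\pi r\le10r$. Thus \eqref{eq:y} holds forever and (C) fails.

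\emph{Case 3: $\mu=0$ and $h$ is tame.} Take $(1/i)$-cycles for $i\in\N$. Along a subsequence, their heights converge to some $\rho\in[0,\infty]$.

Suppose that $0<\rho<\infty$. For each $k$ choose an $\eps_k$-cycle of height $r_k\in[\rho/2,2\rho]$, and make the choices of Case 1 with $t_*=0$. Then $\dot y=-v_k$, so $|y|\le k\eta_kr_k\le r_k$ on $[0,k]$, and \eqref{eq:y} holds there. By \eqref{eq:m}, the solution has $|z(0)|\le48\rho$ and $|z(k)|\ge5\rho$. Since $k$ is arbitrary, (A) fails.

Suppose that $\rho\in\{0,\infty\}$, and fix $k$. By Lemma~\ref{L:short}, there is a sequence of $\eps_k$-cycles of bounded length whose heights tend to $\rho$. Shift each so that its height is attained at index $0$. Pass to a subsequence with a common length $N$ and a common counter $\kappa$ modulo $p$. The pairs $(e_i,h(\kappa+i,e_i))$, divided by the height, are bounded. Along a further subsequence they converge to pairs $(a_i,b_i)$, which satisfy \eqref{eq:ab} with $r=1$.

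The quantity $s^{-1}\operatorname{dist}(s(a_i,b_i),\operatorname{gph}h(\kappa+i,\cdot))$ tends to zero along the sequence of heights. By tameness, it tends to zero as $s\to\rho$. With the schedule of Step 1, we can therefore choose points $e_j$ such that
\[
\exp(-t_j)\big(e_j,h(\kappa+j,e_j)\big)-(a_j,b_j)\to0\quad\text{as }\exp(t_j)\to\rho .
\]
Take $(\alpha,S)=(1,I)$. Then $\tilde w_j-(a_{j+1}-b_j)\to0$ in the same limit. The $\tau_j$ take finitely many positive values, so \eqref{eq:tau} implies \eqref{eq:need} on a half-line $I_k$. This half-line is unbounded below if $\rho=0$ and unbounded above if $\rho=\infty$. On it $|\dot y|=|e+v_k|\le3\exp(t)$, so $|y(t)|\le3\exp(t)$ for $t\ge t_*$, and \eqref{eq:y} holds.

If $\rho=\infty$, then \eqref{eq:m} gives an unbounded solution. If $\rho=0$, write $I_k=(-\infty,t^*]$ and let $t_*\to-\infty$. By \eqref{eq:m}, arbitrarily small initial states lead to $m\ge10\exp(t^*)$, so the origin is unstable. In either case this happens for every $k$, so (A) fails.
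\done

\pf{Proposition~\ref{P:RR}}
Let $u$ be a unit vector supported on node $1$, and let $\delta\in(0,1/2]$. At the error $(1/2+\delta)u$, node $1$ is reset only if $i\equiv1\pmod\ell$. At the error $u/2$, it is reset only if $i\equiv2\pmod\ell$. Define $a_i:=u/2$ if $i\equiv1\pmod\ell$, and $a_i:=(1/2+\delta)u$ otherwise. Since $\ell\ge2$, we have $h(i,a_i)=a_i$ for all $i$.

Suppose that $W$ satisfies \eqref{eq:ugas} and is continuous in $e$. Evaluating \eqref{eq:ugas} at $a_i$ and letting $\delta\to0$ gives $W(i+1,u/2)\le\sigma(W(i,u/2))$ for every $i$. Then $W(i,u/2)\to0$, which contradicts $W(i,u/2)\ge\underline\alpha(1/2)$.

For small $\delta$, and after a shift of the index, the $\ell$-periodic sequences $a_i$ and $b_i:=a_i$ satisfy \eqref{eq:ab} with $r=1/2+\delta$. Apply Steps 1 and 2 of the preceding proof with $\mu=0$, $(\alpha,S)=(0,0)$, $e_j=a_j$ and $t_*=0$. They use periodicity only of the sequences $a_j$ and $h(\kappa+j,a_j)$, and $v_k$ is extended periodically to negative times. Here $e$ has no jumps, so $y(t)=e(0)-e(t)$ and $|y|\le\delta$. Thus \eqref{eq:y} holds forever, and \eqref{eq:m} gives the claim.
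\done

\pf{Proposition~\ref{P:ex1}}
Use $T$ and $U$ from \eqref{eq:U} with $W=|e|$, $M=1$ and $\lambda=1/2$. The flow estimate $\dot U\le-cU/2$ is unchanged. For $j\ge1$ we have $U(t_j^+)\le\max\{U(t_j),\theta/(j+1)\}$ and $j\ge t_j/T$. Therefore
\[
U(t)\le\max\Big\{\exp(-ct/2)U(0^+),\ \sup_{0\le s\le t}\frac{\theta\exp(-c(t-s)/2)}{1+s/T}\Big\}.
\]
The supremum is bounded and tends to zero as $t\to\infty$. This gives uniform boundedness and uniform global attractivity. Since $|h(j,e)|\le|e|$, we also have $|z(t)|\le\exp(L't)|z(0)|$, where $L'$ is a Lipschitz constant of $(f,g)$. Using this bound on a finite initial interval and attractivity afterwards gives uniform stability.
\done

\pf{Proposition~\ref{P:ex2}}
If $b$ is an integer power of $4$, then $h$ vanishes on $[b/2,b]$. Hence
\begin{equation}\label{eq:barrier}
|e|\le b\quad\Longrightarrow\quad|h(e)|\le b/2 .
\end{equation}
By \eqref{eq:V}, there is $K_1\ge1$ such that $|x(t)|\le K_1\exp(-c(t-s))|x(s)|+K_1\sup_{[s,t]}|e|$ for $t\ge s$. Choose a power $q$ of $4$ with $(K_1+1)q\le1/8$, and let $T:=q/(4L(K_1+1))$. Consider a $T$-schedule and let $|z(0)|\le R$, where $R$ is a power of $4$.

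As long as $|e|\le R$, we have $|x|\le2K_1R$, and $e$ changes by less than $qR/2$ during each flow interval. By \eqref{eq:barrier} and induction, $|e|\le R$ and $|z|\le(2K_1+1)R$ at all times. This proves uniform stability and boundedness. For the same reason, once $|e(t_j)|\le qR$, the bound $|e|\le qR$ persists.

Until that happens, the values $e(t_j)$ all have the same sign, because $h$ does not reverse signs and the flow moves $e$ by less than $qR/2$. The signal $\hat y=Cx+e$ is constant during flows. At each of these transmissions it moves in the same direction by at least $\min_{s\in[qR,R]}(s-h(s))>0$. But $|\hat y|\le(2K_1|C|+1)R$. So $|e(t_j)|\le qR$ for some $j$ bounded in terms of $R$, and $t_j\le jT$. Afterwards
\[
|z(t)|\le2K_1^2R\exp(-c(t-t_j))+R/8 .
\]
Thus $|z|\le R/4$ after a time bounded in terms of $R$. Restarting at a transmission instant and iterating gives uniform global attractivity.
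\done

\pf{Proposition~\ref{P:ex3}}
Between two resets to zero there are no jumps, so $\dot z=Az$ for a constant matrix $A$ of order $d:=n_x+2$. By the Cayley--Hamilton theorem, $\varphi:=e^{(2)}$ then solves a fixed scalar linear equation of order $d$.

There is $t_A>0$ such that a solution of this equation with $d$ distinct zeros in an interval of length at most $t_A$ vanishes identically. Indeed, by Rolle's theorem each component of $Z:=(\varphi,\dot\varphi,\dots,d^{d-1}\varphi/dt^{d-1})$ vanishes somewhere in the interval. Hence $\sup|Z|\le C_At_A\sup|Z|$ there, with $C_A$ depending only on $A$, and it suffices to take $t_A<1/C_A$.

Let $(2d+2)T\le t_A$. Suppose that $2d+2$ consecutive transmissions contain no reset. Then $\varphi<0$ at the $d+1$ transmissions with even counter, and $\varphi\ge0$ at those in between. So $\varphi$ has $d$ distinct zeros without vanishing identically, which is a contradiction.

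The first reset therefore occurs by time $(2d+2)T$, and from then on the reset times form a $(2d+2)T$-schedule. Along that schedule the NCS coincides with the one for the protocol $h\equiv0$, which is Lipschitz UGES. For small $T$, Theorem~\ref{thm:exp} gives (E).
\done

\end{document}
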